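# When Does a Good Fit Certify a Symmetric Non-Negative Factorization? Rank-Free Bounds and the Price of Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uniqueness theorems for symmetric non-negative matrix factorization (NMF) say that a zero residual identifies the factor. This paper asks how small a relative residual must be to identify it approximately. The answer is found up to absolute constants, with probability at least 0.99, for an $I\times K$ factor with independent Bernoulli–exponential entries of density $\rho\in[1/K,0.9]$ and $I\ge C_0K\log K/\rho$ rows. Call a non-negative $I\times K$ matrix wrong if its relative distance from every column permutation of the factor is at least $1/2$. The least Procrustes residual of a wrong matrix is of order $\rho^{1/4}$, whatever the rank, so sparsity weakens this certificate. The least value of the least-squares residual is of order $1/(1+\rho\sqrt K)$. No wrong matrix makes both residuals small. The Procrustes bounds also hold for deterministic factors, under a quantitative form of the sufficiently scattered condition. The extremal matrices come from finite projective planes. For factors with orthonormal columns, these planes also give wrong attracting fixed points of the Procrustes algorithm, already for the $7\times7$ identity matrix.**

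***Index Terms*—Symmetric NMF, uniqueness, stability, sparsity, Procrustes rotation, projective planes.**

## I. Introduction

### A. Background and Motivation

Symmetric NMF seeks a non-negative $I\times K$ matrix $W$ with $S=WW^T$. Huang, Sidiropoulos and Swami [1] showed that $W$ is unique, up to column order, when its rows are sufficiently scattered in the orthant. They linked this condition to sparsity. They also proposed an algorithm that takes any $I\times K$ square root $B$ of $S$ and alternately minimizes

$$\|U-BQ\|_F^2\quad\text{over } U\ge0,\ Q^TQ=\mathbf I. \tag{1}$$

This cost differs from the usual one, $\|S-UU^T\|_F^2$, although the two have the same zeros.

In practice neither cost reaches zero. Suppose the algorithm returns a matrix that fits to within one percent. Is that matrix close to $W$? For a fixed $W$ with a unique factorization, compactness shows that a small enough residual suffices. But the required accuracy might deteriorate with $K$, and it might depend on the cost.

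We settle this question for the independent-entry version of the random model in [1, Example 3]. The table lists the smallest relative residual attained by a wrong matrix, under the assumptions of Theorem 4.

| Residual | Order of its smallest value at a wrong matrix | Bounded away from zero iff |
|---|---|---|
| Procrustes | $\rho^{1/4}$ | $\rho\gtrsim1$ |
| Least squares | $1/(1+\rho\sqrt K)$ | $\rho\lesssim K^{-1/2}$ |
| The larger of the two | $1$ | always |

Sparsity, which favors exact uniqueness, therefore works against the Procrustes certificate. Least squares behaves in the opposite way. When $K^{-1/2}\ll\rho\ll1$, each cost can be made to vanish asymptotically by a wrong matrix, but no wrong matrix does this for both.

The contributions are as follows. Theorem 1 finds the asymptotically best constant in the error bound that relates the negative part of an orthogonal matrix to its distance from the permutations. Theorems 2 and 3 give rank-free certificates for deterministic factors, with matching examples. Theorem 4 proves the table. Theorem 5 shows that the extremal examples can attract the algorithm of [1].

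### B. Notation

Matrix inequalities are element-wise. We write $X_k$ for the $k$-th column of $X$, and $X_\pm=\max(\pm X,0)$. The matrix $\operatorname{off}(X)$ is $X$ with its diagonal set to zero. The symbols $\mathbf 1,\mathbf J,\mathbf I$ denote the all-ones vector, the all-ones matrix and the identity, and $\circ$ is the Hadamard product. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the spectral norm.

Throughout, $K\ge2$, $Q$ is a $K\times K$ orthogonal matrix, and $\Pi$ is a permutation matrix. We put $\Delta(Q)=\min_\Pi\|Q-\Pi\|_F$. The constants $c,C,q_0$, and those implied by $\lesssim$ and $\asymp$, are positive and depend only on the parameter $\gamma$ of Definition 2. In the random model they are absolute.

## II. Preliminaries

*Definition 1 (Error and Residuals):* For a non-negative $I\times K$ matrix $U$, let

$$E=\min_\Pi\frac{\|U-W\Pi\|_F}{\|W\|_F},\qquad R=\min_Q\frac{\|U-WQ\|_F}{\|W\|_F},$$

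$$L=\frac{\|S-UU^T\|_F}{\|S\|_F},\qquad M=\frac{|U^T\mathbf 1|}{|W^T\mathbf 1|}.$$

Put $\bar E=\min(E,1)$. We call $U$ *wrong* if $E\ge1/2$.

Unlike the error $E$, the quantities $R,L,M$ can be computed from $S$ and $U$. Indeed, $R$ is unchanged if $W$ is replaced by $B$, and $M^2$ is the ratio of the entry sums of $UU^T$ and $S$. All four are unchanged when $U$ and $W$ are multiplied by the same positive number.

For $a>0$, let $\mathcal Y_a=\{y\in\mathbb R^K: y\ge0,\ |y-\mathbf 1|\le a\}$.

*Definition 2 (Scattered Factor):* Let $a\ge2$ and $\gamma\ge1$. A matrix $W\ge0$ is *$(a,\gamma)$-scattered* if

1. every $y\in\mathcal Y_a$ equals $W^Tg$ for some $g\ge0$ with $|g|\le\gamma a$;
2. $|Wx|\le\gamma\,(|x|+|\mathbf 1^Tx|/a)$ for all $x$.

The set $\mathcal Y_1$ generates the second-order cone of [1]. Without the bound on $|g|$, requirement 1 is the expanded sufficiently scattered condition [4], [5]. Requirement 2 permits one large singular value, as a non-negative matrix typically has.

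*Lemma 1:* Let $h_a(x)=\max_{y\in\mathcal Y_a}(-y^Tx)$. Then

$$h_a(x)=\min_{p\ge0}\big\{\mathbf 1^T(p-x)+a|p-x|\big\}, \tag{2}$$

and optimal $y,p$ satisfy $y^Tp=0$. Requirement 1 is equivalent to

$$h_a(x)\le\gamma a\,|(Wx)_-|\quad\text{for all }x. \tag{3}$$

It implies $|\mathbf 1^Tx|\le\gamma a|Wx|$ and $|x|\le3\gamma|Wx|$. Hence an $(a,\gamma)$-scattered $W$ has $|W_k|\asymp1$ and $\|W\|_F\asymp\sqrt K$.

*Proof:* Equation (2) is Lagrange duality for the constraint $y\ge0$, with Slater point $\mathbf 1$. Inequality (3) compares the support functions of the compact convex sets $\mathcal Y_a$ and $\{W^Tg:g\ge0,\ |g|\le\gamma a\}$.

Requirement 1 gives $|y^Tx|\le\gamma a|Wx|$ on $\mathcal Y_a$. Taking $y=\mathbf 1$, and then $y=\mathbf 1+ax_\pm/|x_\pm|$ when $x_\pm\ne0$, gives $|\mathbf 1^Tx|\le\gamma a|Wx|$ and $|x_\pm|\le2\gamma|Wx|$. ∎

*Example 1 (Plane Rotations):* Let $q$ be a prime power and $n=q^2+q+1$. Let $A$ be the $n\times n$ incidence matrix of a projective plane of order $q$. Its row and column sums equal $q+1$, and $A^TA=q\mathbf I+\mathbf J$. Define

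$$\Theta_q=\frac{A-\beta\mathbf J}{\sqrt q},\qquad \beta=\frac1{q+1+\sqrt q}.$$

Then $\Theta_q$ fixes $\mathbf 1$ and acts as $A/\sqrt q$ on $\mathbf 1^\perp$, so it is orthogonal. Every column $x$ has $q^2$ negative entries, equal to $-\beta/\sqrt q$. Therefore

$$\max_jx_j\le q^{-1/2},\qquad |x_-|^2\le1/q,\qquad \mathbf 1^Tx_-\le\sqrt q. \tag{4}$$

For large $q$, this rotation is almost non-negative and yet far from every permutation. Two-valued orthogonal matrices built from planes are known; see [6], where they arise in maximizing the $\ell_1$ norm.

## III. Uniqueness and Stability: Known Results

### A. Exact and Perturbed Factorizations

The uniqueness conditions of Donoho and Stodden [2], Laurberg *et al.* [3] and Huang *et al.* [1] concern exact factorizations, as does the rigidity theory of Krone and Kubjas [7]. A qualitative continuity result appears in [3], and quantitative guarantees are available under separability [8].

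The closest result beyond separability is due to Barbarino, Gillis and Saha [5]. They prove that minimum-volume NMF is robust under the expanded condition. Their general noise tolerance contains a factor $K^{-9/2}$, and their error bound also carries powers of $K$. Their estimator and norms differ from ours, so neither result contains the other. We know of no earlier rank-free certificate for non-separable symmetric NMF, and of no matching bounds in terms of density.

We will use one fact about unconstrained factors.

*Lemma 2 (Tu et al. [9, Lemma 5.4]):* If $U,W$ are real $I\times K$ matrices and $W$ has rank $K$, then

$$\min_Q\|U-WQ\|_F^2\le\frac{\|UU^T-WW^T\|_F^2}{2(\sqrt2-1)\,\sigma_K(W)^2}.$$

### B. Non-Negative Rotations

For $W=\mathbf I$, our question concerns bounds of the form $\Delta(Q)\le C_K\|Q_-\|_F$. Such bounds underlie exact penalty methods for non-negative orthogonality constraints [10], [11]. The smallest constants of which we are aware grow like $\sqrt K$.

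On the algorithmic side, Groetzner and Dür [12] study local convergence of a related alternating projection method. Zhang [13] constructs spurious local minima for least-squares costs.

## IV. New Results: Certificates for Symmetric NMF

We begin with the case $W=\mathbf I$, which displays the mechanism.

*Theorem 1 (Almost Non-Negative Rotations):* Every orthogonal $Q$ satisfies

$$\Delta(Q)\le4\|Q_-\|_F+\sqrt2\,\|Q_-\|_F^2 .$$

The least $C_K$ such that $\Delta(Q)\le C_K\|Q_-\|_F$ for all $Q$ is at most $4+\sqrt2(K+1)^{1/4}$. It equals $(\sqrt2+o(1))K^{1/4}$ as $K\to\infty$.

*Proof:* See Appendix A. ∎

For a general scattered factor, the radius $a$ takes over the role of $\sqrt K$.

*Theorem 2 (Procrustes Certificate):* If $W$ is $(a,\gamma)$-scattered, then every non-negative $I\times K$ matrix $U$ satisfies

$$\bar E^{\,2}\le C\sqrt a\,R .$$

If also $a\le2\sqrt K$, then some such $U$ has $E\ge c$ and $R\le C/\sqrt a$.

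*Proof:* See Appendix B. ∎

The converse applies to *every* factor satisfying the hypotheses. At fixed $\gamma$, a larger radius of scattering means a weaker certificate.

*Remark 1:* The exponent 2 cannot be lowered in a rank-free bound. Fix $a,\gamma$ and let $K\to\infty$; such factors exist by Proposition 1 below. Put $v=(\mathbf 1-e_1)/\sqrt{K-1}$. Let $Q$ rotate $e_1$ toward $v$ through the angle $t=\lambda a/\sqrt K$, with $\lambda$ fixed. Obtain $U\ge0$ from $W$ by replacing its first column with $WQ_1$. Then

$$U-WQ=W\big((1-\cos t)v+(\sin t)e_1\big)v^T,$$

so $R=O(1/K)$. Lemma 1 gives $|U_1|\ge(\sin t)|Wv|\gtrsim\lambda$. For large $\lambda$ this exceeds every $|W_k|$ by at least 1, so $E\gtrsim K^{-1/2}$.

The matrices that defeat the certificate are built from Example 1. They fit well by adding many small positive entries. The next theorem shows that such added mass is the only way to defeat it.

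*Theorem 3 (Mass Certificate):* Let $W$ be $(a,\gamma)$-scattered, and suppose that

$$|W^T\mathbf 1|\cdot\max_j\sum_iW_{ij}^3\le\gamma\sqrt K. \tag{5}$$

Then every non-negative $I\times K$ matrix $U$ satisfies

$$\bar E^{\,3}\le C(1+M)R .$$

If also $a\le2\sqrt K$, then for every prime $q\in[q_0,a/4]$ some such $U$ has $E\ge c$, $R\le C/\sqrt q$ and $M\le2\sqrt q$.

*Proof:* See Appendix C. ∎

Condition (5) says that the columns are comparably spread over their supports. Under it, a bounded $M$ removes the dependence on both $a$ and $K$.

We now turn to random factors. In the *random model*, the entries of $W$ are independent. Each is standard exponential with probability $\rho$ and zero otherwise. We assume

$$1/K\le\rho\le0.9,\qquad I\ge C_0K\log K/\rho, \tag{6}$$

where $C_0$ is a sufficiently large absolute constant.

*Proposition 1:* Assume (6), and divide $W$ by $\sqrt{2\rho I}$. With probability at least $0.99$, the resulting matrix is $(2/\sqrt\rho,\gamma)$-scattered and satisfies (5), for an absolute $\gamma$. On the same event,

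$$|W^T\mathbf 1|^2\ge\rho IK/8,\qquad \big\|W^TW-(1-\tfrac\rho2)\mathbf I-\tfrac\rho2\mathbf J\big\|_F\le0.01\sqrt{\rho K}. \tag{7}$$

*Proof:* See Appendix D. ∎

*Theorem 4 (Sharp Thresholds):* In the random model with (6), the following holds with probability at least $0.99$. Every non-negative $I\times K$ matrix $U$ satisfies

$$\bar E^{\,2}\le C\rho^{-1/4}R,\qquad \bar E^{\,3}\le C(1+\rho\sqrt K)L,\qquad \bar E^{\,3}\le C(R+L).$$

Moreover, with infima taken over wrong $U$,

$$\inf R\asymp\rho^{1/4},\qquad \inf L\asymp\frac1{1+\rho\sqrt K},\qquad \inf\max(R,L)\asymp1 .$$

*Proof:* See Appendix E. ∎

*Remark 2:* The constants supplied by Proposition 1 are large. The results give orders of magnitude, and are not numerical guarantees at the sizes simulated in [1]. We do not claim that the exponent 3 is optimal.

## V. Consequences for the Procrustes Algorithm

### A. Noisy Data

Suppose we observe $S+N$, with $N$ symmetric. Form $B$ from its $K$ leading eigenpairs, replacing negative eigenvalues by zero.

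*Corollary 1:* If $W$ is $(a,\gamma)$-scattered, then every global minimizer $U$ of (1) satisfies

$$\bar E^{\,2}\le C\sqrt a\,\|N\|_2/\lambda_K(S).$$

*Proof:* Weyl's inequality gives $\|BB^T-S\|_2\le2\|N\|_2$, and this difference has rank at most $2K$. By Lemma 2,

$$\delta:=\min_Q\|W-BQ\|_F\lesssim\sqrt K\,\|N\|_2/\sigma_K(W).$$

Since $W$ is feasible, the minimum of (1) is at most $\delta^2$. Hence $R\le2\delta/\|W\|_F\lesssim\|N\|_2/\lambda_K(S)$, and Theorem 2 applies. ∎

### B. Wrong Attractors

The algorithm of [1] sets $U\leftarrow(BQ)_+$ and then replaces $Q$ by the orthogonal polar factor of $B^TU$. The most favorable input would seem to be noiseless data from disjoint clusters of equal weight. Even then, the algorithm can converge to Example 1.

*Theorem 5 (Planes Attract the Algorithm):* Let $q$ be a prime power and $K=q^2+q+1$. Let $W\ge0$ have orthonormal columns, and let $BB^T=WW^T$. From a non-empty open set of initial rotations, the iterates converge linearly to $U=W(\Theta_q)_+$, with asymptotic factor below $0.97$. The limit gives a local minimum of (1) with

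$$0<R^2\le1/q,\qquad E^2\ge2-2/\sqrt q-1/q .$$

*Proof:* See Appendix F. ∎

For $q=2$, the Fano plane traps the algorithm on the $7\times7$ identity matrix. As $q$ grows, the residual at the trap tends to zero, while the error approaches that of a matrix orthogonal to $W$. The quantity $M=(1-\beta)(q+1)/\sqrt q$ exposes the failure.

## VI. Conclusion

For the factors studied here, approximate uniqueness of symmetric NMF depends on how the fit is measured. In the random model, the Procrustes cost gives a rank-free certificate for dense factors, and least squares gives one for very sparse factors. Together they give one throughout the range (6). Since $M$ costs almost nothing to compute, it is a natural quantity to report with the Procrustes residual. Asymmetric NMF, and factors whose columns have very different norms, are not covered.

## Appendix A: Proof of Theorem 1

The next two lemmas are used in all the upper bounds. The first counts closed walks of length four, in the spirit of [14].

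*Lemma 3:* Let $T$ be obtained from $Q$ by setting some entries to zero, including all the negative ones. Then

$$\Delta(Q)^2\le6\|Q-T\|_F^2+2\|\operatorname{off}(T^TT)\|_F^2 .$$

*Proof:* Let $s=\|Q-T\|_F^2$. Write the squared norm of row $j$ of $T$ as $1-s_j$, so that $\sum_js_j=s$. Since $T\ge0$,

$$\|\operatorname{off}(T^TT)\|_F^2\ge\sum_j\sum_{k\ne l}T_{jk}^2T_{jl}^2=\sum_j(1-s_j)^2-\sum_{j,k}T_{jk}^4\ge K-2s-\sum_{j,k}T_{jk}^4 .$$

The matrix $Q\circ Q$ is doubly stochastic. By Birkhoff's theorem,

$$\max_\Pi\langle\Pi,Q\rangle\ge\sum_{j,k}Q_{jk}^3\ge\sum_{j,k}T_{jk}^4-s .$$

Now use $\Delta(Q)^2=2K-2\max_\Pi\langle\Pi,Q\rangle$. ∎

For a $K\times K$ matrix $P\ge0$, put $\xi_k(P)=\mathbf 1^TP_k-1+|P_k-Q_k|$. This is non-negative, because $\mathbf 1^TP_k\ge|P_k|\ge1-|P_k-Q_k|$.

*Lemma 4:* For $P\ge0$ and $0<\tau\le1/4$,

$$\Delta(Q)^2\le12\tau\sum_k\xi_k(P)+6\tau^{-2}\|P-Q\|_F^2 .$$

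*Proof:* Let $T$ retain the entries of $Q$ that are at least $\tau$. Its row and column sums are at most $1/\tau$, so $\|T\|_2\le1/\tau$. Put $Z=\operatorname{off}(T^TT)$ and $\eta=\|Q_-\|_F\le\|P-Q\|_F$.

We have $\lambda_{\max}(Z)\le\tau^{-2}$ and $0\le Z\le Q_+^TQ_+$. Since $Q_+=Q+Q_-$ and $Z$ has zero diagonal,

$$\|Z\|_F^2\le\langle Z,\ Q^TQ_-+Q_-^TQ+Q_-^TQ_-\rangle\le2\eta\|Z\|_F+\eta^2/\tau^2 .$$

Thus $\|Z\|_F\le(2+1/\tau)\eta\le3\eta/(2\tau)$.

Next fix $k$, and put $d=P_k-Q_k$ and $s=|Q_k-T_k|^2$. The entries of $P_k$ on the support of $T_k$ sum to at least $T_k^TP_k\ge1-s-|d|$. The remaining entries therefore sum to at most $\xi_k+s$. Off the support of $T_k$ we have $Q_{jk}^2\le\tau P_{jk}-Q_{jk}d_j$. Summing gives

$$s\le\tau(\xi_k+s)+\sqrt s\,|d|\le\tau\xi_k+s/2+|d|^2 .$$

Hence $s\le2\tau\xi_k+2|d|^2$. Sum over $k$ and apply Lemma 3. ∎

To prove Theorem 1, take $T=Q_+$ and $\eta=\|Q_-\|_F$ in Lemma 3. Expanding $Q_+^TQ_+$ gives $\|\operatorname{off}(T^TT)\|_F\le2\eta+\eta^2$. Therefore

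$$\Delta(Q)^2\le6\eta^2+2(2\eta+\eta^2)^2\le(4\eta+\sqrt2\,\eta^2)^2 .$$

Averaging over $\Pi$ also gives $\Delta(Q)^2\le2K-2\,\mathbf 1^TQ\mathbf 1/K\le2K+2$. Use the first bound when $\eta\le(K+1)^{1/4}$ and the second otherwise. This proves the upper bound on $C_K$.

For the lower bound, let $q$ be the largest prime with $n=q^2+q+1\le K$, and take $Q=\Theta_q\oplus\mathbf I$. By (4), $\Delta(Q)^2\ge2n(1-q^{-1/2})$ and $\eta^2\le n/q$. The prime number theorem gives $q=(1+o(1))\sqrt K$. Hence $C_K^2\ge(2+o(1))\sqrt K$. ∎

## Appendix B: Proof of Theorem 2

### A. Upper Bound

*Lemma 5:* Let $W$ be $(a,\gamma)$-scattered and $U\ge0$. Let $Q$ attain $R$, and put $\varepsilon=R^2+R/a$. There is $P\ge0$ with

$$\sum_k\xi_k(P)\lesssim aRK,\qquad \|P-Q\|_F^2+\|U-WP\|_F^2\lesssim\varepsilon K. \tag{8}$$

Moreover,

$$E^2\lesssim\varepsilon+\Delta(Q)^2/K. \tag{9}$$

*Proof:* Put $\nu_k=|U_k-WQ_k|$, so that $\nu_k\ge|(WQ_k)_-|$. We have $\sum\nu_k^2\lesssim R^2K$ and $\sum\nu_k\lesssim RK$.

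Let $P_k$ attain (2) for $x=Q_k$. Put $D=P-Q$ and $m_k=\mathbf 1^TQ_k$. Since $\mathbf 1^TD_k=\xi_k-|D_k|+1-m_k$, inequality (3) reads

$$\xi_k+(1-m_k)+(a-1)|D_k|\le\gamma a\nu_k. \tag{10}$$

Orthogonality gives $\sum m_k^2=K$, and hence $\sum(1-m_k)=\frac12|Q^T\mathbf 1-\mathbf 1|^2$. Summing (10) yields

$$\sum_k\xi_k+|Q^T\mathbf 1-\mathbf 1|^2\lesssim aRK. \tag{11}$$

As $a\ge2$, (10) also gives $\xi_k+\frac a2|D_k|\le\gamma a\nu_k+|m_k-1|$. Consequently

$$|D_k|+|\mathbf 1^TD_k|/a\lesssim\nu_k+|m_k-1|/a .$$

Square and sum, using (11) and requirement 2. This gives $\|D\|_F^2+\|WD\|_F^2\lesssim\varepsilon K$, and (8) follows.

Finally, requirement 2 gives

$$\|W(Q-\Pi)\|_F^2\lesssim\|Q-\Pi\|_F^2+|Q^T\mathbf 1-\mathbf 1|^2/a^2 .$$

With (11), this proves (9). ∎

We may assume $\sqrt aR\le1$. Apply Lemma 4 with $\tau=1/(4\sqrt a)$. By (8) and (9),

$$E^2\lesssim\sqrt aR+aR^2+R\lesssim\sqrt aR .$$

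### B. Lower Bound

Let $q\le a/4$ be prime. As $a\le2\sqrt K$, we have $n=q^2+q+1\le K$. Let $Q$ be the direct sum of $\lfloor K/n\rfloor$ copies of $\Theta_q$ and an identity matrix. The copies cover at least half of the columns. Put $U=WQ_+$. By (4) and requirement 2,

$$\|U-WQ\|_F^2=\|WQ_-\|_F^2\lesssim K\Big(\frac1q+\frac q{a^2}\Big)\lesssim\frac Kq,\qquad \Delta(Q)^2\ge K(1-q^{-1/2}). \tag{12}$$

Thus $R\lesssim q^{-1/2}$. Lemma 1 gives $\|W(Q-\Pi)\|_F\ge\Delta(Q)/(3\gamma)$ for every $\Pi$. Hence $E\ge c$ once $q\ge q_0$, where we take $q_0\ge2$.

If $a\ge8q_0$, Bertrand's postulate supplies a prime $q\in[a/8,a/4]$. Otherwise take $U=0$, for which $E=R=1$. ∎

## Appendix C: Proof of Theorem 3

The idea is to retain only those entries of $Q$ whose contribution is visibly present in $U$.

*Lemma 6:* In the setting of Lemma 5, assume (5). There is a matrix $T$ as in Lemma 3 such that

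$$\|Q-T\|_F^2\lesssim\varepsilon K,\qquad \mathbf 1^TT\mathbf 1\lesssim MK,\qquad T^TT\le C\,U^TU .$$

*Proof:* Let $\mathcal G_k=\{i:U_{ik}\ge\frac12(WP)_{ik}\}$. Retain $Q_{jk}$ exactly when

$$0<Q_{jk}\le2P_{jk}\quad\text{and}\quad\sum_{i\in\mathcal G_k}W_{ij}^2\ge\tfrac34|W_j|^2 .$$

An entry that fails the first test has $|Q_{jk}|\le2|P_{jk}-Q_{jk}|$. An entry that fails only the second has $Q_{jk}^2\lesssim P_{jk}^2\sum_{i\notin\mathcal G_k}W_{ij}^2$, because $|W_j|\asymp1$. For $i\notin\mathcal G_k$,

$$\sum_jW_{ij}^2P_{jk}^2\le(WP)_{ik}^2\le4(U-WP)_{ik}^2 .$$

Summing and using (8) proves the first claim.

For $i\in\mathcal G_k$ we have $U_{ik}\ge\frac14(WT)_{ik}$. If $T_{jk}>0$, the Cauchy–Schwarz inequality and (5) give

$$\sum_{i\in\mathcal G_k}W_{ij}\ge\frac{\big(\sum_{i\in\mathcal G_k}W_{ij}^2\big)^2}{\sum_iW_{ij}^3}\gtrsim\frac{|W^T\mathbf 1|}{\sqrt K}.$$

Therefore $\sqrt K|U^T\mathbf 1|\ge\mathbf 1^TU\mathbf 1\gtrsim(\mathbf 1^TT\mathbf 1)\,|W^T\mathbf 1|/\sqrt K$. This is the second claim.

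If $T_{jk}T_{jl}>0$, then $\mathcal G_k\cap\mathcal G_l$ carries at least half of $|W_j|^2$. Hence

$$(U^TU)_{kl}\ge\frac1{16}\sum_jT_{jk}T_{jl}\sum_{i\in\mathcal G_k\cap\mathcal G_l}W_{ij}^2\gtrsim(T^TT)_{kl}.\qquad∎$$

To prove the theorem, we may assume $(1+M)R\le1$.

If $aR<1$, then $\varepsilon\le2R/a$. Lemma 4 with $\tau=a^{-2/3}/4$, together with (8) and (9), gives $E^2\lesssim a^{1/3}R\le R^{2/3}$.

If $aR\ge1$, then $\varepsilon\le2R^2$. Apply Lemma 4 with $T$ in place of $P$. Since $|T_k-Q_k|\le1$, we have $\sum\xi_k(T)\le\mathbf 1^TT\mathbf 1\lesssim MK$. Thus $E^2\lesssim\tau M+R^2/\tau^2$. The choice $\tau=\frac14\big(R^2/(1+M)\big)^{1/3}$ gives $E^2\lesssim\big((1+M)R\big)^{2/3}$.

For the converse, use the matrix of Appendix B, part B. It has $M\le\|Q_+\|_2\le(q+1)/\sqrt q\le2\sqrt q$. ∎

## Appendix D: Proof of Proposition 1

Let $W^0$ be the unscaled matrix and $W=W^0/\sqrt{2\rho I}$. Let $w$ be a random row of $W^0$, so that $\mathbb Ew_j^r=r!\,\rho$ for $r\ge1$. Put $a=2/\sqrt\rho$. By the choice of constants, each of the four events used below fails with probability at most $1/400$.

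### A. Moment Conditions

By Chebyshev's inequality and a union bound, with probability $1-O(K/(\rho I))$ every column satisfies

$$\rho I/2\le\sum_iW^0_{ij}\le2\rho I,\qquad \sum_i(W^0_{ij})^3\le12\rho I .$$

These bounds give (5) and the first part of (7).

The matrix inside the norm in (7) has mean zero. Its expected squared norm is at most

$$\frac{K^2}I+\frac{6K}{\rho I}\le7\rho K\cdot\frac K{\rho I}.$$

Markov's inequality gives the second part of (7).

Latała's theorem [15] applies to a matrix $X$ with independent centered entries. It states that

$$\mathbb E\|X\|_2\lesssim\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}.$$

For $X=W^0-\rho\mathbf J$, the right side is $O(\sqrt{\rho I})$, since $K\le\rho I$. By Markov's inequality, $|Wx|\le C|x|+\sqrt{\rho/2}\,|\mathbf 1^Tx|$ for all $x$. This is requirement 2.

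### B. Scattering

We combine an $\ell_1$–$\ell_2$ splitting, as in [16], with a small-ball argument, as in [17]. Let $\delta>0$ be a small absolute constant, fixed below.

The relative Vapnik–Chervonenkis inequality [18, Theorem 5.1] concerns a class of sets with shatter function $\mathcal S$. It bounds the probability that $\sup(\mathbb P-\mathbb P_I)/\sqrt{\mathbb P}>t$ by $4\mathcal S(2I)e^{-It^2/4}$, where $\mathbb P_I$ is the empirical measure of $I$ samples. For open half-spaces, $\mathcal S(2I)\le(2I+1)^{K+1}$. Take $t=\sqrt{\delta\rho}/2$. Under (6), with the required probability,

$$\mathbb P_I(H)\ge\tfrac12\mathbb P(H)\quad\text{for every open half-space }H\text{ with }\mathbb P(H)\ge\delta\rho. \tag{13}$$

We deduce (3) from (13). Fix $x$ with $h_a(x)>0$, and put $h=h_{2a}(x)\ge h_a(x)$. Let $y,p$ be optimal in (2) at radius $2a$, and put $d=p-x$. Then $\mathbf 1^Td+2a|d|=h$, while $\mathbf 1^Td+a|d|\ge h_a(x)>0$. It follows that

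$$|d|\le h/a,\qquad|\mathbf 1^Td|\le h. \tag{14}$$

We next tilt the distribution of $w$ so that its mean becomes $\rho y$. Define

$$\phi_j=\begin{cases}y_j+(1-y_j)\dfrac{1_{\{w_j=0\}}}{1-\rho},&y_j\le1,\\[2ex] 1-\theta_j+\theta_j\dfrac{1_{\{w_j>5\}}}{\rho e^{-5}},&y_j>1,\end{cases}\qquad\theta_j=\frac{\rho(y_j-1)}{6-\rho}.$$

Here $\theta_j\le4/5$, because $|y-\mathbf 1|\le4/\sqrt\rho$. In both cases $\phi_j\ge0$, and

$$\mathbb E\phi_j=1,\qquad \mathbb E[w_j\phi_j]=\rho y_j,\qquad \operatorname{Var}\phi_j\le10\rho(y_j-1)^2 .$$

Thus $\phi=\prod_j\phi_j$ satisfies $\mathbb E[w\phi]=\rho y$ and $\mathbb E\phi^2\le e^{160}$.

Let $X=(w^Tx)_-$. Then $\mathbb E[X\phi]\ge-\rho y^Tx=\rho h$. If $p_j>0$, then $y_j=0$, so $\phi>0$ forces $w_j=0$. Therefore $X\le|w^Td|$ wherever $\phi>0$. Expanding the centered fourth moment and using (14) gives

$$\big(\mathbb E|w^Td|^4\big)^{1/4}\lesssim\rho|\mathbf 1^Td|+\rho^{1/4}|d|\lesssim\rho^{3/4}h .$$

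Let $s_0$ be the least $s\ge0$ with $\mathbb P(X>s)\le\delta\rho$. Hölder's inequality, with exponents $2,4,4$, gives

$$\mathbb E[X\phi\,1_{\{X>s_0\}}]\le C\delta^{1/4}\rho h\le\rho h/2$$

for a suitable absolute $\delta$. Hence $\mathbb E[\min(X,s_0)\phi]\ge\rho h/2$. By Cauchy–Schwarz, $\mathbb E\min(X,s_0)^2\gtrsim\rho^2h^2$.

For $0\le s<s_0$, (13) applies to the half-space $\{X>s\}$. Consequently

$$|(Wx)_-|^2\ge\frac1{2\rho}\int_0^{s_0}2s\,\mathbb P_I(X>s)\,ds\ge\frac{\mathbb E\min(X,s_0)^2}{4\rho}\gtrsim\frac{h_a(x)^2}{a^2}.$$

This is (3). ∎

## Appendix E: Proof of Theorem 4

Work on the event of Proposition 1, with its scaling, and put $\kappa=\rho\sqrt K$. From (7) and $\rho K\ge1$,

$$\|S\|_F\asymp(1+\kappa)\sqrt K,\qquad\|W^TW-\mathbf I\|_F\le\kappa\sqrt K,\qquad\|W\|_F^2\le1.01K. \tag{15}$$

### A. The Three Inequalities

The first is Theorem 2 with $a=2/\sqrt\rho$.

For the third, assume $R+L\le1$. Since $\mathbf 1^T(UU^T-S)\mathbf 1\le I\|UU^T-S\|_F$, (7) and (15) give

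$$M^2\le1+CL(1+\kappa)/\kappa .$$

If $\kappa\ge L$, then $M\lesssim1$, and Theorem 3 gives $\bar E^3\lesssim R$.

If $\kappa<L$, then $\|UU^T-S\|_F\lesssim L\sqrt K$. The Hoffman–Wielandt inequality compares the ordered eigenvalues of $UU^T$ and $S$. Their $K$ leading eigenvalues are those of $U^TU$ and $W^TW$, so

$$\|U^TU-\mathbf I\|_F\le\|W^TW-\mathbf I\|_F+\|UU^T-S\|_F\lesssim L\sqrt K .$$

The matrix $T$ of Lemma 6 therefore has $\|\operatorname{off}(T^TT)\|_F\lesssim L\sqrt K$. Lemma 3 and (9) give $E^2\lesssim\varepsilon+L^2\lesssim R+L$. This proves the third inequality.

Lemmas 1 and 2, with (15), give $R\lesssim(1+\kappa)L$. The second inequality now follows from the third. The three inequalities imply the lower bounds on the three infima.

### B. Matching Examples

The matrix $U=0$ is wrong and has $R=L=1$. This settles the third infimum. It also settles the first when $\rho$ is bounded away from zero.

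For small $\rho$, use $U=WQ_+$ from Appendix B, part B, with a prime $q\in[a/8,a/4]$. Then $R\lesssim\rho^{1/4}$, and we may assume $q\ge100$. Since $\|(Q-\Pi)(Q-\Pi)^T\|_F\le4\sqrt K$, (7) and (12) give

$$\|W(Q-\Pi)\|_F^2\ge0.55\,\Delta(Q)^2-0.04K\ge0.455K .$$

Hence $E\ge0.67-C/\sqrt q\ge1/2$ when $\rho$ is small enough.

For the second infimum, take $U=W\mathbf J/K$ and put $F=\mathbf I-\mathbf J/K$. For every $\Pi$,

$$\|U-W\Pi\|_F^2=\langle W^TW,F\rangle\ge0.55(K-1)-0.01K\ge\tfrac14\|W\|_F^2,$$

so $U$ is wrong. Requirement 2 gives $\|WF\|_2\le\gamma$. Thus

$$\|S-UU^T\|_F=\|WFW^T\|_F\le\gamma^2\sqrt K,$$

and $L\lesssim1/(1+\kappa)$ by (15). ∎

## Appendix F: Proof of Theorem 5

The columns of $W$ have disjoint supports, so $(WG)_+=WG_+$ for every $G$. Write $BQ=WG$, with $G$ orthogonal. One iteration replaces $G$ by the polar factor of $G_+$.

Put $\Theta=\Theta_q$. It has no zero entry, so $G_+=A\circ G$ for $G$ near $\Theta$. Moreover,

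$$\Theta_+=\Theta H,\qquad H=\frac{1-\beta}{\sqrt q}\,\Theta^TA .$$

The matrix $H$ is symmetric. It has eigenvalue $1-\beta$ on $\mathbf 1^\perp$, and a larger eigenvalue on $\mathbf 1$. Hence $\Theta$ is a fixed point, and the iteration is smooth near it.

Let the derivative map $\Theta X$ to $\Theta X'$, where $X,X'$ are skew-symmetric. Differentiating the polar decomposition gives

$$HX'+X'H=\Theta^TV-V^T\Theta,\qquad V=A\circ(\Theta X).$$

Taking the inner product with $X'$ yields

$$(1-\beta)\|X'\|_F^2\le\langle A\circ(\Theta X),\,A\circ(\Theta X')\rangle\le\mu\|X\|_F\|X'\|_F ,$$

where $\mu$ is the squared norm of the map $X\mapsto A\circ(\Theta X)$ on skew-symmetric matrices. Its adjoint sends a matrix $Y$, supported where $A$ is, to the skew-symmetric part of $\Theta^TY$. Thus

$$\mu=\max_{\|Y\|_F=1}\tfrac12\big(1-\operatorname{tr}[(\Theta^TY)^2]\big).$$

Put $r=Y\mathbf 1$ and $s=Y^T\mathbf 1$. Two distinct lines meet in only one point. Therefore a non-zero term $A_{ik}Y_{il}A_{jl}Y_{jk}$ of $\operatorname{tr}[(A^TY)^2]$ has $i=j$ or $k=l$, and this trace equals $|r|^2+|s|^2-1$. It follows that

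$$q\operatorname{tr}[(\Theta^TY)^2]=|r|^2+|s|^2-1-2\beta\,r^TAs+\beta^2(\mathbf 1^TY\mathbf 1)^2\ge-1,$$

because $\beta\|A\|_2=\beta(q+1)<1$. The derivative therefore has norm at most

$$\frac{q+1}{2q(1-\beta)}\le\frac{3/4}{1-1/(3+\sqrt2)}<0.97 .$$

So $\Theta$ attracts a neighborhood of itself at a linear rate. The cost never increases along the iterates, so the limit is a local minimum.

Finally, $\Theta$ is the polar factor of $\Theta_+$. Hence $R^2=\|\Theta_-\|_F^2/K\in(0,1/q]$. By (4), for every $\Pi$,

$$\|\Theta_+-\Pi\|_F^2/K\ge(1-1/q)+1-2/\sqrt q .\qquad∎$$
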